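\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lang}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mods}[1]{\mathsf{mod}(#1)}
\newcommand{\unf}{\mathsf{unf}}
\newcommand{\can}{\mathsf{can}}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\mk}[1]{m_{#1}}
\newcommand{\nt}{\mathord{\sim}}
\newcommand{\dep}{\rightsquigarrow}
\newcommand{\seeapp}{\begin{proof}See Appendix~\ref{app}.\qed\end{proof}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }

\begin{document}

\title{Positive Dependencies and SE-Models:\\
Eliminating Head Cycles under Strong Equivalence is $\Sigma^p_4$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Strongly equivalent logic programs can have different dependency graphs. We ask
what the SE-models of a finite propositional program reveal about its positive
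dependencies, and characterise the sets of SE-interpretations representable by
tight programs and by head-cycle-free programs.

If every rule has at most one positive head atom, the SE-models determine a
least reachability relation between atoms, and the existence of a strongly
equivalent tight program is coNP-complete. With disjunction, such a relation
need not exist. Deciding whether a program is strongly equivalent to a tight
program becomes $\Sigma^p_2$-complete, and deciding whether it is strongly
equivalent to a head-cycle-free program is $\Sigma^p_4$-complete. Both lower
bounds hold for negation-free programs with rules of bounded size. Both problems
are NP-complete when the SE-models are listed explicitly. Finally, the smallest
head-cycle-free equivalent of a program can be exponentially larger than the
program.
\end{abstract}

\section{Motivation}

Slota and Leite \cite{SL11} characterised the sets of SE-interpretations that a
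single rule can represent, and showed how to read the head and body of a
canonical rule off its SE-models. Their interest lay in dependencies between
literals, which matter when a program is updated \cite{SL14,SL17}. For whole
programs they observed that strong equivalence \cite{LPV01} does not preserve
dependencies: $\{p.,\ q.\}$ and $\{p.,\ q\leftarrow p.\}$ have the same SE-models.

In that example the dependency is dispensable, and a single rewriting removes
it. The cycle in $\{p\leftarrow q.,\ q\leftarrow p.\}$, on the other hand,
survives every rewriting. So SE-models do retain some information about
dependencies, and two questions arise. Does each strong equivalence class have a
least dependency relation, just as each class of rules has a canonical rule?
And which sets of SE-interpretations can be represented without harmful cycles?

We study these questions for \emph{positive} dependencies, which define two
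central classes of programs. For \emph{tight} programs, the answer sets are the
models of the completion \cite{Fages94,LL03}. For \emph{head-cycle-free}
programs, the existence of an answer set is in NP \cite{BD94}, while it is
$\Sigma^p_2$-complete in general \cite{EG95}.

The closest earlier work concerns \emph{recasting}, that is, finding an
equivalent program in a given class. Eiter et al.\ \cite{EFTW04,EFPTW13} proved
that a disjunctive program is strongly equivalent to a normal one exactly when
its SE-models are closed under here-intersection, and that this is
coNP-complete to decide. They also treated the elimination of negation. Fichte,
Truszczy\'nski and Woltran \cite{FTW15} characterised dual-normal programs by
closure under here-union. These classes restrict each rule separately.
Tightness and head-cycle-freeness restrict how the rules fit together, and to our
knowledge their recasting problems under strong equivalence have not been
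solved. They turn out to behave quite differently. For finite propositional
programs, we:
\begin{itemize}
\item characterise the sets of SE-models of tight and of head-cycle-free
  programs;
\item reconstruct a least reachability relation from the SE-models of any
  program with at most one positive head atom per rule;
\item show that with disjunction and additional atoms, the tight programs in one
  strong equivalence class can induce \emph{any} prescribed set of linear orders
  on a given set of atoms;
\item prove that strong equivalence to some tight program is
  $\Sigma^p_2$-complete, and that strong equivalence to some head-cycle-free
  program is $\Sigma^p_4$-complete;
\item prove NP-completeness of both problems for explicitly listed SE-models, and
  an unconditional exponential lower bound on the size of the rewriting.
\end{itemize}

The $\Sigma^p_4$-completeness theorem is the main result. Head-cycle-freeness
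itself can be tested in polynomial time, and strong equivalence is in coNP, yet
their combination reaches the fourth level of the polynomial hierarchy.

Sect.~\ref{sec:prelim} fixes notation. Sect.~\ref{sec:main} presents the
characterisations and then the lower bounds, and Sect.~\ref{sec:disc} relates
them to the rule-wise view of programs proposed in \cite{SL11}. Proofs are
collected in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Let $\lang$ be a finite set of atoms; in decision problems it varies with the
input. A \emph{rule} $r$ has the form
\[
H(r)^+;\nt H(r)^-\leftarrow B(r)^+,\nt B(r)^-.
\]
where the four components are subsets of $\lang$ and $\nt$ is default negation.
The head is read as a disjunction and the body as a conjunction. A
\emph{program} is a finite set of rules. We call a rule \emph{non-disjunctive}
if $|H(r)^+|\le1$, and \emph{plain} if it has a nonempty head and contains no
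negation. A program has either property if all its rules do.

\paragraph{SE-Models.}
An \emph{SE-interpretation} is a pair $\an{I,J}$ with
$I\subseteq J\subseteq\lang$. It is an \emph{SE-model} of $r$ if $J$ classically
satisfies $r$ and $I$ satisfies the reduct $r^J$. The reduct is
$H(r)^+\leftarrow B(r)^+$ when $H(r)^-\subseteq J$ and
$B(r)^-\cap J=\emptyset$, and is a tautology otherwise. We write $\mods{P}$ for
the set of common SE-models of the rules in $P$. Programs are \emph{strongly
equivalent} exactly when they have the same SE-models \cite{LPV01,Turner03}.

Say that $r$ is \emph{active} in $J$ if $H(r)^-\cup B(r)^+\subseteq J$ and
$B(r)^-\cap J=\emptyset$.

\begin{lemma}[\cite{CPV07}, in the formulation of \cite{SL11}]\label{lem:counter}
A pair $\an{I,J}$ with $I\subseteq J$ fails to be an SE-model of $r$ exactly when
$r$ is active in $J$ and either $H(r)^+\cap J=\emptyset$, or
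$B(r)^+\subseteq I$ and $H(r)^+\cap I=\emptyset$.
\end{lemma}

A set $\mS$ of SE-interpretations is \emph{well-defined} if $\an{I,J}\in\mS$
implies $\an{J,J}\in\mS$. Every $\mods{P}$ is well-defined. If
$\an{J,J}\in\mS$, we call $J$ a \emph{model} of $\mS$ and put
\[
\unf_\mS(J)=\{U\subseteq J\mid\an{J\setminus U,J}\in\mS\}.
\]
Its members are the \emph{unfounded sets} of $J$; this reading of SE-models is
known \cite{LRS97,GSTW08}. For $\mS=\mods{P}$, Lemma~\ref{lem:counter} says that
$J$ is a model exactly when $H(r)^+\cap J\ne\emptyset$ for each $r\in P$ active
in $J$. In that case a set $U\subseteq J$ is unfounded exactly when every such
$r$ satisfies
\begin{equation}\label{eq:unf}
H(r)^+\cap J\subseteq U\quad\text{implies}\quad B(r)^+\cap U\ne\emptyset.
\end{equation}

A set $U$ \emph{violates} a plain rule $H\leftarrow B$ if $H\subseteq U$ and
$B\cap U=\emptyset$. If $P$ is plain, then $\lang$ is a model, and its unfounded
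sets are the sets violating no rule of $P$. We denote this family by $\unf(P)$.
It consists of the complements of the classical models of $P$, and the SE-models
of $P$ are the pairs $I\subseteq J$ of classical models. Hence plain programs
$P,Q$ are strongly equivalent exactly when $\unf(P)=\unf(Q)$. Throughout, a
plain rule is best read as a condition on $U$: \emph{if $U$ contains the whole
head, then it contains some body atom.}

\paragraph{Dependencies.}
The graph $G(P)$ has an edge from $p$ to $q$ if $p\in H(r)^+$ and
$q\in B(r)^+$ for some $r\in P$. The program is \emph{tight} if $G(P)$ is
acyclic. It is \emph{head-cycle-free} (HCF) if no two distinct atoms of one
positive head lie in the same strongly connected component of $G(P)$. As usual,
both conditions can be expressed by level mappings.

\begin{definition}[Admissible Ranking]
A \emph{ranking} is a map $\lambda:\lang\to\mathbb{N}$. A rule $r$
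\emph{respects} $\lambda$ if $\lambda$ is injective on $H(r)^+$ and
$\lambda(q)\le\lambda(p)$ for all $p\in H(r)^+$ and $q\in B(r)^+$. A ranking is
\emph{admissible} for $\mS$ if $\mS=\mods{Q}$ for a program $Q$ all of whose
rules respect it. It is admissible for a program $P$ if it is admissible for
$\mods{P}$.
\end{definition}

\begin{lemma}\label{lem:rank}
A set $\mS$ is the set of SE-models of an HCF program if and only if it has an
admissible ranking, and of a tight program if and only if it has an injective
admissible ranking.
\end{lemma}
\seeapp

Atoms that do not occur in $P$ are of no help in rewriting $P$. Given a
strongly equivalent $Q$, we can fix them to be false: delete the rules that have
one of them in $H(r)^-\cup B(r)^+$, and erase them from the remaining rules.
This preserves strong equivalence to $P$, tightness and every respected ranking,
and adds no rules. In particular, admissibility for $P$ depends only on the
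relative ranks of the atoms occurring in $P$.

\section{Dependency Classes and their SE-Models}\label{sec:main}

We begin by describing admissibility in terms of SE-models alone. Next we
reconstruct the dependencies of non-disjunctive programs. We then build
disjunctive programs whose admissible rankings can be prescribed, and derive the
lower bounds from that construction.

\subsection{Sets of SE-Interpretations Representable without Cycles}

Suppose that $U\subseteq J$ is not unfounded. By \eqref{eq:unf}, some rule
excludes $U$, with its true head atoms inside $U$ and its positive body outside
$U$. If the rule respects $\lambda$, it has at most one head atom of each rank,
and its positive body has no atom ranked above its lowest head atom. The
following definition describes the unfounded sets that such a rule would wrongly
exclude along with $U$.

\begin{definition}[Selection and Cover]
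Let $\lambda$ be a ranking, $\mF$ a family of subsets of $J$, and
$U\subseteq J$. A \emph{selection from $U$} is a nonempty set $A\subseteq U$ on
which $\lambda$ is injective. A set $V\in\mF$ \emph{covers} this selection if
\[
A\subseteq V\qquad\text{and}\qquad
\lambda(q)>\min\lambda(A)\ \text{ for every }q\in V\setminus U.
\]
The family $\mF$ is \emph{$\lambda$-closed} if it contains every $U\subseteq J$
all of whose selections are covered by members of $\mF$.
\end{definition}

\begin{theorem}\label{thm:char}
A ranking $\lambda$ is admissible for a well-defined set $\mS$ if and only if
$\unf_\mS(J)$ is $\lambda$-closed for every model $J$ of $\mS$. If, in addition,
$\mS$ is the set of SE-models of a program without negation in heads, then the
program respecting $\lambda$ can be chosen without negation in heads.
\end{theorem}
\seeapp

The proof uses one rule per countermodel, an idea of Cabalar and Ferraris
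\cite{CF07}. For injective rankings, it suffices to consider one selection for
each atom of $U$.

\begin{corollary}\label{cor:char}
Let $\mS$ be well-defined.
\begin{enumerate}
\item $\mS$ is the set of SE-models of an HCF program if and only if there is a
ranking $\lambda$ for which all families $\unf_\mS(J)$ are $\lambda$-closed.
\item $\mS$ is the set of SE-models of a tight program if and only if some
linear order on $\lang$ satisfies the following, for every model $J$ and every
$U\subseteq J$. If for each $a\in U$ there is $V_a\in\unf_\mS(J)$ with
\[
\{p\in U\mid p\ge a\}\subseteq V_a\qquad\text{and}\qquad
\{p\in V_a\mid p<a\}\subseteq U,
\]
then $U\in\unf_\mS(J)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:rank} with Theorem~\ref{thm:char}. For an injective
ranking, the two inclusions say that $V_a$ covers $\{p\in U\mid p\ge a\}$, and
then $V_a$ covers every selection with least element $a$.\qed
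\end{proof}

These conditions involve a search for a ranking, and the first involves
exponentially many covers. Sect.~\ref{sec:complexity} shows that both features
reflect the complexity of the problems themselves.

\subsection{Reconstructing Dependencies}

For non-disjunctive programs, no search for a ranking is needed.

\begin{definition}[Semantic Dependency]
We write $p\dep_\mS q$ if, for some model $J$ of $\mS$, the atom $q$ belongs to
a set that is minimal among the members of $\unf_\mS(J)$ containing $p$.

Let $P$ be non-disjunctive and $\mS=\mods{P}$. The program $P^\flat$ is obtained
in two steps. First delete the rules with $H(r)^+\cap B(r)^+\ne\emptyset$. Then,
in each rule with $H(r)^+=\{p\}$, move every $q\in B(r)^+$ for which
$p\dep_\mS q$ fails from $B(r)^+$ to $H(r)^-$.
\end{definition}

\begin{theorem}\label{thm:least}
If $\mS=\mods{Q}$ and $p\dep_\mS q$, then $q$ is reachable from $p$ in $G(Q)$,
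possibly by a path of length zero. If $P$ is non-disjunctive, then $P^\flat$ is
strongly equivalent to $P$, and the reachability relation of $G(P^\flat)$ is
contained in that of $G(Q)$ for every program $Q$ strongly equivalent to $P$.
\end{theorem}
\seeapp

For definite Horn formulas, a closely related fact is known: all prime
representations of one function have implication graphs with the same transitive
closure \cite{HK95,BCK98}. Minimal unfounded sets also underlie the theory of
elementary loops \cite{GLL11}.

\begin{corollary}\label{cor:conp}
A non-disjunctive program $P$ is strongly equivalent to a tight program if and
only if $P^\flat$ is tight. Given $P$, this is coNP-complete to decide.
\end{corollary}
\seeapp

Disjunction makes it possible to trade one dependency for another.

\begin{example}\label{ex:trade}
Consider the tight programs
\begin{align*}
P_1&=\{\,d\leftarrow t,e.\quad t;e.\quad d;e;g\leftarrow h.\,\},\\
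P_2&=\{\,d\leftarrow t,e.\quad t;e.\quad d;g\leftarrow h,t.\,\}.
\end{align*}
By the first two rules, an unfounded set containing $d$ contains exactly one of
$t$ and $e$. So $\unf(P_1)=\unf(P_2)$. There is no path from $g$ to $t$ in
$G(P_1)$, and none from $e$ to $h$ in $G(P_2)$.

No strongly equivalent program avoids both dependencies. In the model $\lang$,
one of its rules must exclude $\{d,e,g\}$ while allowing the unfounded sets
$\{d,e\}$, $\{d,e,g,h\}$ and $\{d,g,t\}$. These three sets force, respectively,
$g$ into its positive head, $h$ into its positive body, and either $e$ into its
positive head or $t$ into its positive body.
\end{example}

\subsection{Programs with Prescribed Rankings}

We now develop Example~\ref{ex:trade} into a general construction. It uses only
plain programs, for which a single model matters.

\begin{lemma}\label{lem:plain}
For a plain program $P$ and a ranking $\lambda$, the following are equivalent:
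(1) $\lambda$ is admissible for $P$; (2) some plain program $Q$ respecting
$\lambda$ has $\unf(Q)=\unf(P)$; (3) $\unf(P)$ is $\lambda$-closed.
\end{lemma}
\seeapp

The union of two programs may have rewritings that neither part has alone. Fresh
head atoms prevent this interference. Given plain programs $P_1,\dots,P_n$ over
$\lang$ and fresh atoms $k_1,\dots,k_n$, let
\[
P_1\otimes\dots\otimes P_n=
\{\,k_i;H\leftarrow B\mid 1\le i\le n,\ (H\leftarrow B)\in P_i\,\}.
\]

\begin{lemma}\label{lem:and}
\begin{enumerate}
\item A ranking of $\lang$ extends to an admissible ranking for
$P_1\otimes\dots\otimes P_n$ if and only if it is admissible for every $P_i$. If
it is injective, the extension can be chosen injective.
\item Let $p\ne q$. A ranking $\lambda$ is admissible for $\{p\leftarrow q.\}$
if and only if $\lambda(q)\le\lambda(p)$, and for $\{p;q.\}$ if and only if
$\lambda(p)\ne\lambda(q)$.
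\end{enumerate}
\end{lemma}
\seeapp

We can therefore impose any conjunction of comparisons $\le$, $\ne$, $<$ and $=$
between ranks. The next step imposes a condition given by a quantified formula.

\begin{definition}[Good Order]
Let $\psi$ be a CNF formula with at most three literals per clause, over
disjoint sets of variables $W,X,Y,Z$. We identify $C\subseteq W$ with the
assignment to $W$ that makes exactly $C$ true. A linear order on $W$ is
\emph{good for $\psi$} if for every assignment $\alpha$ to $X$ there are a final
segment $C$ of the order and an assignment $\beta$ to $Y$ such that no
assignment to $Z$ extends $C,\alpha,\beta$ to a model of $\psi$. Final segments
include $\emptyset$ and $W$.
\end{definition}

The encoding uses the atoms $d,e,g,h,t$, the elements of $W$, and a \emph{literal
atom} $[\ell]$ for every literal $\ell$ over $W\cup X\cup Y\cup Z$. It also uses
a \emph{marker} $\mk{\ell}$ for every $\ell$ in
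$W\cup Y\cup\{\neg y\mid y\in Y\}$. Let $M$ be the set of markers, and let
$\bar\ell$ be the complement of $\ell$.

\begin{definition}[The Program $K_\psi$]
The plain program $K_\psi$ consists of the rules
\begin{align}
d&\leftarrow t,e. \tag{K1}\\
e;u&\leftarrow. &&\text{for $u=t$ and for $u=[w]$, $w\in W$,}\tag{K2}\\
d&\leftarrow t,\mk{\ell}. &&\text{for $\mk{\ell}\in M$,}\tag{K3}\\
d&\leftarrow[x],[\neg x]. &&\text{for $x\in X$,}\tag{K4}\\
{[v]};[\neg v]&\leftarrow. &&\text{for every variable $v$,}\tag{K5}\\
\mk{\ell};[\bar\ell]&\leftarrow. &&\text{for $\mk{\ell}\in M$,}\tag{K6}\\
t&\leftarrow[\ell_1],\dots,[\ell_j]. &&\text{for every clause
  $\ell_1\vee\dots\vee\ell_j$ of $\psi$,}\tag{K7}\\
d;e;g&\leftarrow h. \tag{K8}
\end{align}
A ranking $\lambda$ is \emph{regular} if it satisfies these conditions:
\begin{itemize}
\item[(a)] $\lambda(e)<\lambda(h)$;
\item[(b)] $\lambda(g)<\lambda(t)$, and $\lambda(g)<\lambda([\ell])$ for every
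literal $\ell$ other than the positive literals $w\in W$;
\item[(c)] $\lambda$ is injective on $W$, and
$\lambda(\mk{w})<\lambda(w)<\lambda([w])$ for $w\in W$;
\item[(d)] $\lambda(\mk{y})=\lambda(\mk{\neg y})$ for $y\in Y$.
\end{itemize}
\end{definition}

For a linear order $\pi=(w_1<\dots<w_n)$ on $W$, define $\lambda_\pi$ by giving
increasing ranks first to
\[
e,\ h,\ \mk{w_1},\ w_1,\ [w_1],\ \dots,\ \mk{w_n},\ w_n,\ [w_n],\ g,
\]
then to the pairs $\{\mk{y},\mk{\neg y}\}$, with one rank per pair, then to the
remaining literal atoms, and finally to $t$ and then $d$. This ranking is regular
and induces $\pi$ on $W$. It is injective if $Y=\emptyset$. All rules except
(K8) respect it.

The four kinds of variable enter when we try to replace (K8). A set excluded by
this rule alone records an assignment to $X$. A replacement rule can put at most
one of $\mk{y},\mk{\neg y}$ in its head, and so chooses an assignment to $Y$. The
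rank of its lowest head atom cuts the order on $W$: above the cut it can use
$\mk{w}$ in the head, and below the cut it can use $[w]$ in the body. Finally,
the replacement is sound only if no assignment to $Z$ completes these choices to
a model of $\psi$.

\begin{lemma}\label{lem:key}
Every regular ranking admissible for $K_\psi$ induces a good order on $W$.
Conversely, if $\pi$ is good for $\psi$, then $\lambda_\pi$ is admissible for
$K_\psi$.
\end{lemma}
\seeapp

Let $P_\psi$ be the $\otimes$-product of $K_\psi$ with the one-rule programs from
Lemma~\ref{lem:and} that express regularity. It is plain and computable in
polynomial time. Its heads have at most four atoms and its bodies at most three.

\begin{corollary}\label{cor:key}
Every ranking admissible for $P_\psi$ is injective on $W$ and induces a good
order. Every good order is induced by an admissible ranking, which can be chosen
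injective if $Y=\emptyset$.
\end{corollary}
\begin{proof}
Combine Lemmas~\ref{lem:and} and \ref{lem:key}.\qed
\end{proof}

By Theorem~\ref{thm:least}, the injective admissible rankings of a
non-disjunctive program, if there are any, are the linear extensions of one
partial order. With disjunction, the orders induced on a subset of the atoms
obey no restriction at all.

\begin{theorem}\label{thm:universal}
Let $\mO$ be any set of linear orders on a finite set $W$ of atoms. There is a
plain program over a superset of $W$ such that every admissible ranking induces
a member of $\mO$ on $W$, and every member of $\mO$ is induced by an injective
admissible ranking.
\end{theorem}
\seeapp

\subsection{The Cost of Eliminating Cycles}\label{sec:complexity}

The construction yields lower bounds that match the characterisations in
Corollary~\ref{cor:char}.

\begin{theorem}\label{thm:main}
For finite propositional programs $P$:
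\begin{enumerate}
\item deciding whether $P$ is strongly equivalent to an HCF program is
$\Sigma^p_4$-complete;
\item deciding whether $P$ is strongly equivalent to a tight program is
$\Sigma^p_2$-complete;
\item deciding whether a given ranking is admissible for $P$ is
$\Pi^p_3$-complete.
\end{enumerate}
Hardness holds for plain programs with at most four head atoms and three body
atoms per rule, whether or not the equivalent program may use negation.
\end{theorem}
\seeapp

A failure of closure under here-intersection is witnessed by two SE-models. By
part~3, failures of $\lambda$-closedness do not in general have witnesses of
polynomial size that can be checked in polynomial time, unless the polynomial
hierarchy collapses.

Closure under here-intersection or here-union can also be tested in polynomial
time from a list of SE-models. Unless $\mathrm{P}=\mathrm{NP}$, neither of our two
classes has a characterisation with this property.

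\begin{theorem}\label{thm:explicit}
Given a set $\mS$ as a list of SE-interpretations, it is NP-complete to decide
whether $\mS$ is the set of SE-models of a tight program. The same holds for HCF
programs.
\end{theorem}
\seeapp

Even when the cycles can be removed, the result may have to be very large.

\begin{theorem}\label{thm:size}
For each $n\ge1$ there is a plain program with $O(n)$ rules of bounded size that
is strongly equivalent to a tight program, but to no HCF program with fewer than
$2^n$ rules.
\end{theorem}
\seeapp

\section{Discussion}\label{sec:disc}

Our results separate two senses in which SE-models lose positive dependencies.
For non-disjunctive programs, they forget which dispensable dependencies were
written down, but they determine the indispensable ones up to reachability. For
disjunctive programs, they may determine only a collection of alternatives, and
choosing among these is computationally hard.

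This supports the proposal of Slota and Leite to keep the SE-models of different
rules apart. In \cite{SL11}, two programs are \emph{SMR-equivalent} if, after a
tautology is added to each, their rules give the same inclusion-minimal sets of
SE-models. Under this equivalence, the trade in Example~\ref{ex:trade} cannot
occur.

\begin{proposition}\label{prop:smr}
Every program $P$ is SMR-equivalent to a program $P^{\min}$ with the following
property. For every $Q$ that is SMR-equivalent to $P$, the graph $G(P^{\min})$ is
a subgraph of $G(Q)$, and $P^{\min}$ respects every ranking that $Q$ respects.
\end{proposition}
\seeapp

Since the hard instances in Theorem~\ref{thm:main} are plain, the theorem is also
a result about classical logic. Read the positive literals of a clause as its
head and the negated atoms as its body. Then it is $\Sigma^p_4$-complete to
decide whether a CNF formula, all of whose clauses contain a positive literal,
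is logically equivalent to a head-cycle-free one. Theorem~\ref{thm:explicit} is
a result on structure identification in the sense of Dechter and Pearl
\cite{DP92}.

Two earlier complexity results should be distinguished from ours. Recognising
head-elementary-set-free programs, which generalise HCF programs, is
coNP-complete \cite{FP10}; that problem concerns the program as written. Checking
the correspondence of two given programs under projection and restricted
contexts is $\Pi^p_4$-complete \cite{ETW05}; our problem involves neither
projection nor restricted contexts.

We have not treated dependencies through negation, and hence not stratification.
Our lower bounds are also specific to strong equivalence. Under uniform
equivalence, every disjunctive program without negation in heads has a normal,
and therefore HCF, equivalent \cite{EFTW04,EFPTW13}. Translations that introduce
auxiliary atoms and then hide them are likewise outside the scope of our
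results.

\appendix
\section{Proofs}\label{app}

\pf{Lemma~\ref{lem:rank}}
If $Q$ is HCF, give the strongly connected components of $G(Q)$ distinct ranks
so that ranks do not increase along edges. Then $Q$ respects this ranking. If
$Q$ is tight, the components are singletons, so the ranking is injective.

Conversely, a ranking respected by $Q$ is constant on each component and
injective on each positive head, so $Q$ is HCF. If the ranking is injective,
every cycle of $G(Q)$ is a loop. Loops come only from rules with
$H(r)^+\cap B(r)^+\ne\emptyset$. These are tautologies by
Lemma~\ref{lem:counter}, and deleting them leaves a tight program.\qed

\begin{lemma}\label{lem:aux}
Let $\lambda$ be a ranking, $\mF$ a family of subsets of $J$, and
$U\subseteq J$. A set $A$ is an uncovered selection from $U$ if and only if it is
the head of a plain rule over $J$ that respects $\lambda$, is violated by $U$,
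and is violated by no member of $\mF$.
\end{lemma}
\begin{proof}
Given an uncovered selection $A$, put
$B=\{q\in J\setminus U\mid\lambda(q)\le\min\lambda(A)\}$. The rule
$A\leftarrow B$ respects $\lambda$ and is violated by $U$. A member of $\mF$
violating it would cover $A$.

Conversely, let $A\leftarrow B$ be a rule as in the statement. Then $A$ is a
selection from $U$. Every $V\in\mF$ containing $A$ contains an atom $q\in B$.
Since $q\notin U$ and $\lambda(q)\le\min\lambda(A)$, the set $V$ does not cover
$A$.\qed
\end{proof}

\pf{Theorem~\ref{thm:char}}
Suppose that $Q$ respects $\lambda$ and $\mods{Q}=\mS$. Let $J$ be a model, and
let $U\subseteq J$ lie outside $\unf_\mS(J)$. Then \eqref{eq:unf} fails for some
$r\in Q$ active in $J$. The rule $H(r)^+\cap J\leftarrow B(r)^+$ is a plain rule
over $J$ that respects $\lambda$. It is violated by $U$ and by no unfounded set
of $J$. By Lemma~\ref{lem:aux}, $U$ has an uncovered selection. Hence
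$\unf_\mS(J)$ is $\lambda$-closed.

For the converse, we build $Q$ from two kinds of rule. For each
$J\subseteq\lang$ that is not a model of $\mS$, take the constraint
$\leftarrow J,\nt(\lang\setminus J)$. It excludes exactly the pairs with second
component $J$, and none of these is in $\mS$, since $\mS$ is well-defined.

For each model $J$ and each $U\subseteq J$ outside $\unf_\mS(J)$,
$\lambda$-closedness gives an uncovered selection $A$. Let $A\leftarrow B$ be the
rule provided by Lemma~\ref{lem:aux}, and take
\begin{equation}\label{eq:rule}
A;\nt(J\setminus B)\leftarrow B,\nt(\lang\setminus J).
\end{equation}
This rule respects $\lambda$ and is active only in $J$. It excludes exactly the
pairs $\an{J\setminus V,J}$ for which $V\subseteq J$ violates $A\leftarrow B$. So
it excludes $\an{J\setminus U,J}$ and no member of $\mS$. Altogether,
$\mods{Q}=\mS$.

Now suppose that $\mS$ comes from a program without negation in heads. Such sets
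have the following property \cite{EFPTW13}: if $\an{K,J'}\in\mS$,
$J'\subseteq J$ and $J$ is a model, then $\an{K,J}\in\mS$. Drop the negative head
from \eqref{eq:rule}. The new rule still excludes $\an{J\setminus U,J}$. Suppose
it also excluded some $\an{I,J'}\in\mS$. By Lemma~\ref{lem:counter},
$J'\subseteq J$, and some $K\in\{I,J'\}$ contains $B$ and is disjoint from $A$.
Then $J\setminus K$ belongs to $\unf_\mS(J)$ and violates $A\leftarrow B$, a
contradiction.\qed

\pf{Theorem~\ref{thm:least}}
Let $V$ be minimal among the unfounded sets of a model $J$ that contain $p$, and
let $R$ be the set of atoms reachable from $p$ in $G(Q)$. Suppose that $r\in Q$
is active in $J$ and $H(r)^+\cap J\subseteq V\cap R$. As $H(r)^+\cap J$ is
nonempty, $B(r)^+\subseteq R$. As $V$ is unfounded, $B(r)^+$ meets $V$. So
$B(r)^+$ meets $V\cap R$. Thus $V\cap R$ is unfounded and contains $p$, and
minimality gives $V\subseteq R$. This proves the first claim.

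Let $P$ be non-disjunctive and $\mS=\mods{P}$. The deleted rules are tautologies.
Moving atoms from $B(r)^+$ to $H(r)^-$ changes neither the positive head nor the
interpretations in which $r$ is active. So $P$ and $P^\flat$ have the same
models. Since positive bodies only shrink, every unfounded set for $P^\flat$ is
unfounded for $P$.

Conversely, let $U\in\unf_\mS(J)$, and let $r\in P$ be an undeleted rule, active
in $J$, with $H(r)^+=\{p\}\subseteq U$. Choose a minimal unfounded
$V\subseteq U$ containing $p$. By \eqref{eq:unf}, there is $q\in B(r)^+\cap V$.
Then $p\dep_\mS q$, so $q$ stays in the positive body, and $U$ satisfies
\eqref{eq:unf} for the modified rule. Hence $\mods{P^\flat}=\mS$.

Every edge of $G(P^\flat)$ belongs to $\dep_\mS$. The claim about reachability
therefore follows from the first claim.\qed

\pf{Corollary~\ref{cor:conp}}
Let $\mS=\mods{P}$. If $\dep_\mS$ has a cycle through at least two distinct
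atoms, then by Theorem~\ref{thm:least} no program strongly equivalent to $P$ is
tight. Otherwise $P^\flat$ is tight, since $G(P^\flat)$ is contained in
$\dep_\mS$ and has no loops.

Such a cycle can be certified by giving $J$ and $V$ for each of its edges. It
remains to check minimality of $V$ in polynomial time. As $P$ is
non-disjunctive, each $T\subseteq J$ has a greatest unfounded subset. It is
obtained by repeatedly removing the positive head atom of an active rule whose
positive body misses the current set. An unfounded set $V$ is minimal among
those containing $p$ exactly when, for each $v\in V\setminus\{p\}$, the greatest
unfounded subset of $V\setminus\{v\}$ omits $p$. So the problem is in coNP.

For hardness, write the clauses of a CNF formula $\chi$ as constraints, and add
$p\leftarrow q$ and $q\leftarrow p$ for fresh $p,q$. If $\chi$ is unsatisfiable,
the program is strongly equivalent to its constraints, which form a tight
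program. If $N$ satisfies $\chi$, then $\{p,q\}$ is unfounded in
$N\cup\{p,q\}$, while $\{p\}$ and $\{q\}$ are not. So
$p\dep_\mS q\dep_\mS p$.\qed

\pf{Lemma~\ref{lem:plain}}
Assume (1), witnessed by $Q'$. Let $Q$ consist of the rules
$H(r)^+\leftarrow B(r)^+$ for those $r\in Q'$ that are active in $\lang$. Since
$\lang$ is a model, $Q$ is plain, and \eqref{eq:unf} gives $\unf(Q)=\unf(P)$.
This proves (2), with $|Q|\le|Q'|$. Conversely, (2) implies (1), because plain
programs with the same unfounded sets are strongly equivalent.

Theorem~\ref{thm:char} shows that (1) implies (3). Given (3), take one rule from
Lemma~\ref{lem:aux} for each $U\notin\unf(P)$. These rules witness (2).\qed

\pf{Lemma~\ref{lem:and}}
1. Write $P$ for the product. A set $U$ belongs to $\unf(P)$ exactly when
$U\cap\lang\in\unf(P_i)$ for every $i$ with $k_i\in U$.

Suppose that $\lambda$ is admissible for each $P_i$, witnessed by a plain
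program $Q_i$. Give the atoms $k_i$ distinct ranks above all others. Then
$Q_1\otimes\dots\otimes Q_n$ respects the extended ranking and has the same
unfounded sets as $P$.

Conversely, let $Q$ be plain, let it respect an extension of $\lambda$, and let
$\unf(Q)=\unf(P)$. Put
\[
Q_i=\{\,H\cap\lang\leftarrow B\cap\lang\mid(H\leftarrow B)\in Q,\
H\subseteq\lang\cup\{k_i\},\ k_i\notin B\,\}.
\]
No head in $Q_i$ is empty, because $\{k_i\}\in\unf(Q)$. A set $U\subseteq\lang$
violates a rule of $Q_i$ exactly when $U\cup\{k_i\}$ violates a rule of $Q$.
Hence $\unf(Q_i)=\unf(P_i)$. Moreover, $Q_i$ respects $\lambda$, and
$|Q_i|\le|Q|$.

2. When the stated comparison holds, the program itself respects $\lambda$. For
the converse we use Lemma~\ref{lem:plain}. The set $\{p\}$ violates
$p\leftarrow q$, and if $\lambda(q)>\lambda(p)$, its only selection is covered by
$\{p,q\}$. The set $\{p,q\}$ violates $p;q$, and if $\lambda(p)=\lambda(q)$, its
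only selections are $\{p\}$ and $\{q\}$, each of which covers itself.\qed

\pf{Lemma~\ref{lem:key}}
Put $\mF=\unf(K_\psi)$. We regard an assignment as the set of literals it makes
true.

\smallskip\noindent\emph{From rankings to good orders.}
Let $\lambda$ be regular and admissible, and let $\alpha$ be an assignment to
$X$. The set
\[
U_\alpha=\{d,e,g\}\cup M\cup\{[\ell]\mid\ell\in\alpha\}
\]
violates (K8) and no other rule. By Lemma~\ref{lem:plain}, it has an uncovered
selection. It therefore suffices to prove the following claim.
\begin{quote}
$(*)$ Let $A$ be an uncovered selection from $U_\alpha$. Put
$\theta=\min\lambda(A)$ and $C=\{w\in W\mid\lambda(w)\ge\theta\}$. Then
$g\in A$, and there is an assignment $\beta$ to $Y$ such that $C,\alpha,\beta$
has no extension satisfying $\psi$.
\end{quote}

The sets $U_\alpha\setminus\{g\}$ and $U_\alpha\cup\{h\}$ belong to $\mF$. The
first does not cover $A$, so $g\in A$ and $\theta\le\lambda(g)$. The second does
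not cover $A$, so $\lambda(h)\le\theta$. By (a), it follows that $e\notin A$.

By (d), the set $A$ contains at most one of $\mk{y},\mk{\neg y}$ for each
$y\in Y$. Choose $\beta$ so that it makes true every $Y$-literal whose marker is
in $A$. If $w\in W$ and $\mk{w}\in A$, then (c) gives
$\lambda(w)>\lambda(\mk{w})\ge\theta$, so $w\in C$. Thus $C,\alpha,\beta$ makes
true every literal whose marker or literal atom is in $A$.

Suppose that an extension $\sigma$ of $C,\alpha,\beta$ satisfies $\psi$, and let
\[
V=A\cup\{t\}\cup\{[\ell]\mid\ell\in\sigma\}.
\]
The literal atoms in $V$ are exactly those of $\sigma$. We check that $V$
violates no rule. For (K1) and (K3), this holds because $t\in V$. For (K2) and
(K8), it holds because $e\notin V$. For (K4), (K5) and (K7), it holds because
$\sigma$ is a total assignment satisfying $\psi$. For (K6), it holds because
$\mk{\ell}\in V$ implies $\ell\in\sigma$. Hence $V\in\mF$.

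Each atom of $V\setminus U_\alpha$ is $t$ or a literal atom of $\sigma$. If it is
$[w]$ with $w\in W$, then $w\in C$, and (c) gives
$\lambda([w])>\lambda(w)\ge\theta$. Otherwise (b) shows that its rank exceeds
$\lambda(g)\ge\theta$. So $V$ covers $A$, a contradiction. This proves $(*)$.

\smallskip\noindent\emph{From good orders to rankings.}
Let $\pi$ be good and $\lambda=\lambda_\pi$. By Lemma~\ref{lem:plain}, we must
find an uncovered selection from each $U\notin\mF$. Rules (K1)--(K7) respect
$\lambda$, so Lemma~\ref{lem:aux} provides one if $U$ violates any of them.

Assume that $U$ violates only (K8). Then $d,e,g\in U$ and $h\notin U$. By (K2),
$U$ contains neither $t$ nor any $[w]$ with $w\in W$. By (K3), $M\subseteq U$. By
(K4) and (K5), the atoms of $X$-literals in $U$ describe an assignment $\alpha$
to $X$. Choose $C$ and $\beta$ for $\alpha$ as in the definition of a good order,
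and put
\[
A=\{d,g\}\cup\{[\ell]\mid\ell\in\alpha\}\cup\{\mk{\ell}\mid\ell\in\beta\}
\cup\{\mk{w}\mid w\in C\}.
\]
This is a selection from $U$. Suppose that $V\in\mF$ covers it.

Since $C$ is a final segment, the atom $h$ and the atoms $[w]$ with
$w\in W\setminus C$ are ranked below all of $A$. They are not in $U$, so they are
not in $V$. Now (K8) gives $e\notin V$, and (K1) gives $t\in V$.

Let $\tau=\{\ell\mid[\ell]\in V\}$. By (K5), $\tau$ is consistent, and it
contains $\alpha$. By (K6), it contains no complement of a literal in $\beta$ and
no $\neg w$ with $w\in C$. As just shown, it contains no $w\in W\setminus C$.
Hence some total assignment extends both $\tau$ and $C,\alpha,\beta$. By (K7),
$\tau$ meets every clause, so this assignment satisfies $\psi$. This contradicts
the choice of $C$ and $\beta$.\qed

\medskip
In the following proofs, we use the standard definitional translation into CNF.
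It turns any propositional formula $\chi$ into a CNF formula $\psi$ of linear
size, with at most three literals per clause, whose models project exactly onto
the models of $\chi$. We say that $\psi$ \emph{encodes} $\chi$, and we always put
the new variables in $Z$.

\pf{Theorem~\ref{thm:universal}}
For each linear order $\pi\notin\mO$ on $W$, let $\psi_\pi$ encode a formula over
$W$ whose models are exactly the final segments of $\pi$. Here
$X=Y=\emptyset$. An order is good for $\psi_\pi$ exactly when it has a final
segment that is not a final segment of $\pi$, that is, when it differs from
$\pi$.

Rename the atoms of the programs $P_{\psi_\pi}$ so that they share only $W$. Take
their $\otimes$-product together with the programs $\{p;q.\}$ for distinct
$p,q\in W$. By Lemma~\ref{lem:and} and Corollary~\ref{cor:key}, every admissible
ranking is injective on $W$ and induces no order outside $\mO$.

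Now let $\pi'\in\mO$. Each $P_{\psi_\pi}$ has an injective admissible ranking
inducing $\pi'$. These rankings can be merged into one linear order, by inserting
the private atoms of each program into the appropriate gaps of $\pi'$. By
Lemma~\ref{lem:and}, the result extends to an injective admissible ranking for
the product.\qed

\pf{Theorem~\ref{thm:main}}
\emph{Membership.} It suffices to use ranks in $\{1,\dots,|\lang|\}$. Models and
unfounded sets of $P$ can be recognised in polynomial time. By
Theorem~\ref{thm:char}, a ranking is admissible exactly when, \emph{for all}
models $J$ and all $U\subseteq J$ that are not unfounded, \emph{there is} a
selection $A$ from $U$ such that, \emph{for all} unfounded sets $V$ of $J$, the
set $V$ does not cover $A$. This is a $\Pi^p_3$ condition. Guessing the ranking
puts problem~1 in $\Sigma^p_4$. For problem~2, guess a linear order and check the
condition in Corollary~\ref{cor:char}(2) for all $J$, $U$ and
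$(V_a)_{a\in U}$. These objects have polynomial size, so the problem is in
$\Sigma^p_2$.

\smallskip\noindent\emph{Hardness of problem 1.}
Truth of quantified Boolean formulas with $k$ alternating blocks is
$\Sigma^p_k$-complete if the first block is existential, and $\Pi^p_k$-complete
if it is universal \cite{Wrathall76}. Consider
\[
\Phi=\exists W_0\,\forall X\,\exists Y\,\forall Z_0\ \varphi.
\]
Let $W$ consist of $W_0$ and a fresh copy $w'$ of each $w\in W_0$. Let $\psi$
encode $\neg\varphi'$, where
\[
\varphi'=\varphi\wedge\bigwedge_{w\in W_0}(w'\leftrightarrow\neg w),
\]
and let $Z$ consist of $Z_0$ and the variables of the encoding. Then
$C,\alpha,\beta$ has no extension satisfying $\psi$ exactly when it makes
$\forall Z_0\,\varphi'$ true.

If $\Phi$ is true, extend a witnessing assignment on $W_0$ by giving each $w'$
the opposite value to $w$. Let $C$ be the set of true variables in $W$. Any order
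having $C$ as a final segment is good.

Conversely, suppose that some order is good. Each final segment used to witness
this contains exactly one of $w,w'$ for every $w\in W_0$, so it has $|W_0|$
elements. A linear order has only one final segment of that size. The same
segment therefore works for every $\alpha$, and its restriction to $W_0$
witnesses $\Phi$.

By Corollary~\ref{cor:key} and Lemma~\ref{lem:rank}, $\Phi$ is true if and only
if $P_\psi$ is strongly equivalent to an HCF program.

\smallskip\noindent\emph{Hardness of problem 2.}
Use the same reduction with $X=Y=\emptyset$. If
$\exists W_0\,\forall Z_0\,\varphi$ is true, then $P_\psi$ has an injective
admissible ranking. If it is false, then $P_\psi$ has no admissible ranking.

\smallskip\noindent\emph{Hardness of problem 3.}
Given $\forall X\,\exists Y\,\forall Z_0\,\varphi$, take $W=\emptyset$ and let
$\psi$ encode $\neg\varphi$. The empty order $\pi$ is good exactly when the
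formula is true. By Lemma~\ref{lem:key}, this holds exactly when the regular
ranking $\lambda_\pi$ is admissible for $K_\psi$.

\smallskip
All programs in these reductions are plain and obey the stated size bounds. By
Lemma~\ref{lem:plain}, the answers do not change if the equivalent program is
required to be plain.\qed

\pf{Theorem~\ref{thm:explicit}}
\emph{Hardness.} The betweenness problem asks, given triples $(a_i,b_i,c_i)$ of
distinct elements, for a linear order in which each $b_i$ lies between $a_i$ and
$c_i$. It is NP-complete \cite{Opatrny79}. Fix the program given by
Theorem~\ref{thm:universal} for $\mO=\{a<b<c,\ c<b<a\}$. For each triple, take a
copy $P_i$ whose alphabet $L_i$ consists of $a_i,b_i,c_i$ and a nonempty set of
private atoms. Let
\[
\mS=\bigcup_i\,\{\an{L_i\setminus U,L_i}\mid U\subseteq L_i,\ U\in\unf(P_i)\}.
\]
This set is well-defined and has a constant number of elements per triple. Its
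models are the distinct sets $L_i$. By Theorem~\ref{thm:char} and
Lemma~\ref{lem:plain}, a ranking is admissible for $\mS$ exactly when it is
admissible for each $P_i$.

Such a ranking puts each $b_i$ strictly between $a_i$ and $c_i$, and breaking
ties gives a solution. Conversely, given a solution, insert the private atoms of
each $P_i$ according to an injective admissible ranking that agrees with the
solution on $a_i,b_i,c_i$. The result is an injective admissible ranking for
$\mS$. This proves hardness of both problems.

\smallskip\noindent\emph{Membership.}
Check that $\mS$ is well-defined and guess $\lambda$, injective in the tight
case. Fix a model $J$ and put $\mF=\unf_\mS(J)$. Let $\mF^*$ be the family of
subsets of $J$ all of whose selections are covered. Write
$V_{\le i}=\{p\in V\mid\lambda(p)\le i\}$. We claim that if
$\mF^*\setminus\mF$ is nonempty, then it contains a set $V'\cup V_{\le i}$ with
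$V,V'\in\mF$ and $i\in\lambda(J)$.

Call a plain rule over $J$ \emph{sound} if it respects $\lambda$ and no member of
$\mF$ violates it. By Lemma~\ref{lem:aux}, $\mF^*$ consists of the sets that
violate no sound rule. Let $U$ be minimal in $\mF^*\setminus\mF$. It is nonempty,
since $\emptyset\in\mF$. Let $i$ be its highest rank and $a_1,\dots,a_s$ its
atoms of that rank. Choose $V^j\in\mF$ covering $\{a_j\}$, so that
$a_j\in V^j_{\le i}\subseteq U$. Put
\[
U_0=U\setminus\{a_1,\dots,a_s\},\qquad U_j=U_{j-1}\cup V^j_{\le i}.
\]
Then $U_s=U$.

Each $U_j$ belongs to $\mF^*$. Indeed, let $H\leftarrow B$ be sound, with
$H\subseteq U_j$. If $\min\lambda(H)<i$, then $B$ meets $U$ in an atom of rank
below $i$, and this atom lies in $U_0$. Otherwise $H$ is a single atom of rank
$i$, which lies in some $V^k$ with $1\le k\le j$. Then $B$ meets
$V^k_{\le i}\subseteq U_j$. So $U_j$ violates no sound rule. By minimality of
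$U$, we have $U_0\in\mF$, and the first $U_j$ outside $\mF$ proves the claim.

There are polynomially many sets $V'\cup V_{\le i}$. For every model $J$ and
every such set outside $\mF$, guess a selection and check against the list that
it is uncovered. By the claim, this can succeed exactly when all families
$\unf_\mS(J)$ are $\lambda$-closed.\qed

\pf{Theorem~\ref{thm:size}}
Let $W=\{w\}$, $X=\{x_1,\dots,x_n\}$ and $Y=\emptyset$. Let $\psi$ encode the
parity condition $w\oplus x_1\oplus\dots\oplus x_n=1$, using variables in $Z$ for
the partial sums. Then $P_\psi$ has $O(n)$ rules. For each $\alpha$, one of the
two final segments $\emptyset,\{w\}$ falsifies the parity condition. So the only
order on $W$ is good, and $P_\psi$ is strongly equivalent to a tight program by
Corollary~\ref{cor:key} and Lemma~\ref{lem:rank}.

Let $Q$ be an HCF program strongly equivalent to $P_\psi$, and let $\lambda$ be a
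ranking that it respects. By Lemma~\ref{lem:and}, $\lambda$ is regular and
admissible for $K_\psi$. The proofs of Lemmas~\ref{lem:plain} and \ref{lem:and}
give a plain program $Q'$ that respects $\lambda$, with $\unf(Q')=\unf(K_\psi)$
and $|Q'|\le|Q|$. For each $\alpha$, the set $U_\alpha$ violates a rule of $Q'$.
By Lemma~\ref{lem:aux}, its head $A_\alpha$ is an uncovered selection from
$U_\alpha$.

Suppose that $[\ell]\notin A_\alpha$ for some $\ell\in\alpha$, and let $\alpha'$
be $\alpha$ with $\ell$ replaced by $\bar\ell$. Then $A_\alpha$ is also a
selection from $U_{\alpha'}$. The sets $U_\alpha$ and $U_{\alpha'}$ differ only in
$[\ell]$ and $[\bar\ell]$. By (b) and $(*)$, both atoms have rank greater than
$\lambda(g)\ge\min\lambda(A_\alpha)$. Hence $A_\alpha$ is uncovered as a
selection from $U_{\alpha'}$ too. Applying $(*)$ twice, with the same $C$, shows
that both $C,\alpha$ and $C,\alpha'$ falsify the parity condition. This is
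impossible, as they differ in exactly one variable.

So the literal atoms in $A_\alpha$ are exactly those of $\alpha$. The $2^n$ heads
$A_\alpha$ are therefore distinct, and $|Q|\ge|Q'|\ge2^n$.\qed

\pf{Proposition~\ref{prop:smr}}
We use the following facts from \cite{SL11}. Each rule $r$ has the same SE-models
as exactly one canonical rule $\can(r)$. If $r$ is not a tautology, then
$H(\can(r))^+\subseteq H(r)^+$, and $B(\can(r))^+=B(r)^+$ whenever
$H(\can(r))^+$ is nonempty.

Let $P^{\min}$ consist of the rules $\can(r)$ for those non-tautological
$r\in P$ whose sets of SE-models are minimal among the rules of $P$. It is
SMR-equivalent to $P$. If $Q$ is SMR-equivalent to $P$, then for each
$c\in P^{\min}$ it contains a rule $r$ with the same SE-models as $c$, and hence
with $\can(r)=c$. By the facts above, every edge contributed by $c$ is
contributed by $r$, and $c$ respects every ranking that $r$ respects.\qed

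\end{document}
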